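# Fast Binary Embedding via Sparse Downsampling – One, Two or Three Additions per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary embedding turns $N$-dimensional vectors into $M$-bit codes whose Hamming distances reflect angles. Its cheapest form begins by adding the coordinates into bins, but colliding coordinates then cause errors. We show that a linear second stage can undo the collisions. Adding each coordinate into three of $o(N)$ bins, followed by $o(N)$ further operations, gives binary embeddings and Johnson–Lindenstrauss maps for arbitrary data. They have error $\varepsilon$, failure probability $\delta$ and the Gaussian length $M=O(\varepsilon^{-2}\log(1/\delta))$, provided $M=N^{o(1)}$.

For fixed $\varepsilon<1/4$, we determine the least cost of such a projection, including the leading constant, among all linear circuits with $o(N)$ outputs. It is $(1+o(1))N$ if $1/N\ll\delta\ll1$, $(2+o(1))N$ if $N^{-O(1)}\le\delta\ll1/N$, and $(3+o(1))N$ if $\log^2N\ll\log(1/\delta)\le N^{o(1)}$. In each range, downsampling first is optimal.

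## 1. Introduction

### 1.1 Background and Related Work

Similarity search on large data sets often uses the code $\mathrm{sign}(Ax)$ in place of the vector $x\in\mathbb R^N$. If $A$ is a Gaussian matrix with $M=O(\varepsilon^{-2}\log(1/\delta))$ rows, two codes reveal the angle up to $\varepsilon$, except with probability $\delta$ [2]. The resulting length is optimal for oblivious embeddings of finite sets [3]. The same matrix is a Johnson–Lindenstrauss (JL) map. However, it costs $O(MN)$ operations per vector. Faster methods fall into two families.

The first family uses fast transforms [4–9] and typically costs $O(N\log N)$. Ailon and Liberty [6] obtain $O(N\log M)$ when $M\le N^{1/2-\gamma}$ for fixed $\gamma>0$. The mailman algorithm [10] gives $O(N)$ for very short codes, $M=O(\log N)$. Fandina, Høgsgaard and Larsen [11] prove an $\Omega(M\log M)$ lower bound for a restricted class of algorithms, and suggest large coefficients as one way around it.

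The second family uses sparse matrices. Hsieh, Lu and Pei [1] proposed
$$A=D\Phi R, \tag{1}$$
where $R$ is a random signed permutation, the downsampling matrix $\Phi$ adds each coordinate into one of $M$ bins, and $D$ is circulant. This costs $N$ additions plus $O(M\log M)$ operations. They show that $\Phi R$ preserves the norm of a $K$-sparse vector with probability $1-O(K^2/M)$. Very flat vectors are also handled well by hashing [12]. For general data, two large coordinates collide with probability about $1/M$.

Kane and Nelson [13] reach failure probability $\delta$ with $O(\varepsilon^{-1}\log(1/\delta))$ non-zeros per column, which is nearly optimal [14]. Likewise, an $m\times N$ matrix with the restricted isometry property (RIP) of order $K$ needs column sparsity $\Omega(\min\{K,N/m\})$ [15]. These lower bounds concern a sparse matrix that preserves lengths by itself. They leave open whether the second factor in (1) can repair what the first has distorted.

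### 1.2 Contributions of This Paper

We show that it can, and that the architecture (1) is then optimal.

(i) *Three ones per column suffice.* Whenever $M=N^{o(1)}$, we obtain the Gaussian guarantee on arbitrary data with $3\,\mathrm{nnz}(x)+o(N)$ operations. Here $\mathrm{nnz}(x)$ is the number of non-zeros of $x$. The cost remains $O(N)$ for $M\le N^c$, where $c>0$ is an absolute constant.

(ii) *More ones give polynomial compression.* Let $k=\max\{M,\lceil\log N\rceil\}\le N^c$. For fixed $0<\beta<1$, the cost can be made $k^\beta\,\mathrm{nnz}(x)+O(N^{1-c\beta})$.

(iii) *The leading constant is determined.* Fix $\varepsilon<1/4$ and let $N\to\infty$. In each range of Table 1, a matrix of the form (1) attains the stated cost. No linear circuit with $o(N)$ outputs does better, whatever its coefficients.

**Table 1.** Least cost of the projection, for both binary embedding and JL maps.

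| Range | Failure probability | Ones per column of $\Phi$ | Operations |
|---|---|---|---|
| R1 | $\delta\to0$ and $\delta N\to\infty$ | 1 | $(1+o(1))N$ |
| R2 | $\delta N\to0$ and $\log(1/\delta)=O(\log N)$ | 2 | $(2+o(1))N$ |
| R3 | $\log(1/\delta)/\log^2N\to\infty$ and $\log(1/\delta)=N^{o(1)}$ | 3 | $(3+o(1))N$ |

Several ingredients have earlier sources. Interpolating parity on its typical range is the idea behind Alman and Williams' non-rigidity theorem [16]. Solving equations along a forest comes from perfect hashing [17], and we use it as in coding for memories with defects [18]. The graph covers for range R2 are those of [19, 20]. The circuit bound for R3 adapts Chashkin's argument over $\mathbb F_2$ [21].

## 2. Notations

Logarithms are binary, except for $\ln$, and $[a]=\{0,\dots,a-1\}$. A matrix has *coherence at most $\mu$* if its columns are unit vectors whose pairwise inner products are at most $\mu$ in absolute value. The matrix $R$ is a uniformly random signed permutation.

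Let $\theta$ be the angle between unit vectors $x,y$. Let $\mathcal H_M(x,y)$ be the fraction of positions where $\mathrm{sign}(Ax)$ and $\mathrm{sign}(Ay)$ differ. For $0<\varepsilon<1/4$ and $0<\delta\le1/2$, a random matrix $A$ is

- an *$(\varepsilon,\delta)$-binary embedding* if $P\{|\mathcal H_M(x,y)-\theta/\pi|>\varepsilon\}\le\delta$ for all unit $x,y$;
- an *$(\varepsilon,\delta)$-JL map* if $P\{|\|Ax\|_2^2-1|>\varepsilon\}\le\delta$ for all unit $x$.

The nodes of a *linear circuit* are inputs and gates. A gate computes $\alpha u+\beta v$ from two earlier nodes, with arbitrary real constants. Each output is a constant multiple of a node. Our lower bounds count only gates. Our upper bounds count every addition, subtraction and multiplication. Drawing the matrix and building its circuit are preprocessing.

We use two standard facts.

*Transposition* [22]. If $A\in\mathbb R^{M\times N}$ has no zero column and has a circuit with $T$ gates, then $A^\top$ has a circuit with at most $T+M-N$ gates. To see this, remove unused gates and reverse all wires. A node of fan-out $f$ then costs $f-1$ gates.

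*Hanson–Wright inequality* [23]. If the $\sigma_i$ are independent uniform signs and $\sum_{i\ne j}\gamma_{ij}^2\le\rho^2$, then, with absolute constants $C,c>0$,
$$P\Big\{\Big|\sum_{i\neq j}\gamma_{ij}\sigma_i\sigma_j\Big|>\eta\Big\}\le Ce^{-c\eta/\rho}. \tag{2}$$

## 3. Proposed Method

Section 3.1 factors a matrix of small coherence as $W\Phi$, where $\Phi$ is a sparse downsampling matrix and $W$ is cheap to apply. Section 3.2 turns this factorization into an embedding.

### 3.1 Construction of Projection Matrix

The simplest form of the idea is as follows. Index the coordinates by $z\in[a]^n$ and downsample once along each of the $n$ axes. From these sums one can compute the inner product of the data with any function of $z$ that ignores one axis. For random functions $\sigma_j:[a]\to\{\pm1\}$, the expression
$$\prod_j\sigma_j(z_j)-\prod_j\big(1+\sigma_j(z_j)\big)$$
is a sum of such functions. It equals the pairwise independent sign $\prod_j\sigma_j(z_j)$, except at an expected fraction $2^{-n}$ of the indices. We place no data at the exceptional indices. To reduce the number of ones per column from $n$ to three, we will let many grids share their bins.

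For $c\in[a]^n$, let $\psi_c(z)$ be the indicator that $z_j=c_j$ for all $j$ with $c_j\ne0$. These functions form a basis. Those with $\mathrm{supp}(c)\subseteq S$ span the functions of the coordinates in $S$.

A function has *degree at most $d$* if it uses only basis functions with $|\mathrm{supp}(c)|\le d$. It then has at most $2^na^d$ coefficients. The values of any function can be computed from its coefficients with $na^n$ additions by treating one axis at a time. We call this *direct evaluation*.

**Lemma 1.** *Let $d,n,r,\lambda,V$ be positive integers with $8\lambda(d/n)^r\le1$ and $V\ge4\lambda2^n$. There is a graph with $V$ vertices and $\lambda V$ edges, each edge $e$ carrying labels $j(e,1),\dots,j(e,r)\in\{1,\dots,n\}$, with the following property. Every family $(f_e)$ of functions of degree at most $d$ on $[a]^n$ can be written as*
$$f_e=g_u+g_v+\sum_{i=1}^rt_{e,i}\qquad\text{for each edge }e=uv. \tag{3}$$
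*All these functions have degree at most $d$, and $t_{e,i}$ ignores coordinate $j(e,i)$. Their coefficients are computed linearly from those of $(f_e)$ in $O(\lambda V2^na^d)$ operations.*

*Proof.* Join each pair of vertices independently with probability $4\lambda/V$, and choose all labels independently and uniformly. Say that a set $S$ *blocks* an edge if it contains all its labels. Call a cycle bad if a single set of size at most $d$ blocks all its edges. The expected number of bad cycles is at most
$$2^n\sum_{h\ge3}\big(4\lambda(d/n)^r\big)^h\le2^n/4.$$
The expected number of edges is $2\lambda(V-1)$. Hence, for some outcome, at least $\lambda V$ edges remain after deleting one edge from each bad cycle. Keep exactly $\lambda V$ of them.

We solve (3) one basis function at a time. Fix $c$ with support $S$ of size at most $d$, and let hats denote coefficients of $\psi_c$. The edges blocked by $S$ form a forest. Root each of its trees, including isolated vertices, and set $\hat g=0$ at the roots. Along an edge $e$ from a parent $u$ to a child $v$, set $\hat g_v=\hat f_e-\hat g_u$. This solves (3) on the blocked edges.

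Any other edge $e=uv$ has a label $j(e,i)\notin S$, so $\psi_c$ ignores that coordinate. For one such $i$, set $\hat t_{e,i}=\hat f_e-\hat g_u-\hat g_v$. All remaining coefficients are zero. This takes $O(\lambda V)$ operations for each $c$. ∎

Applying the same decomposition recursively makes the second stage cheap.

**Lemma 2.** *Let $a\ge16$ and $1\le d\le n/64$. All values of $P$ functions of degree at most $d$ on $[a]^n$ can be computed linearly from their coefficients in $O((P+n2^n)a^n)$ operations.*

*Proof.* Suppose that $P'$ functions of $n'\ge n/2$ variables remain to be evaluated. Apply Lemma 1 with $r=1$, $\lambda=4$ and $V=16\cdot2^{n'}$ to groups of $64\cdot2^{n'}$ functions. Evaluate the leftover functions directly, at cost $O(n'2^{n'}a^{n'})$.

The groups produce at most $P'$ functions $t_{e,1}$ of $n'-1$ variables and at most $P'/4$ functions $g_v$. Split each $g_v$ into $a$ functions of $n'-1$ variables by fixing its last variable. Computing their coefficients costs $O(2^{n'}a^{d+1})=O(a^{n'})$ per $g_v$.

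The reduction and the later reassembly by (3) therefore cost $O(P'a^{n'})$. They leave at most $P'(1+a/4)\le P'a/2$ functions of $n'-1$ variables. So the number of values to be computed is at least halved.

After $\lceil\log n\rceil\le n/2$ rounds, at most $Pa^n/n$ values remain, and direct evaluation costs $O(Pa^n)$. The costs of the rounds and of the leftovers are bounded by geometric series. ∎

Next we show that low degree is compatible with small coherence once some indices are discarded. From now on,
$$L=\lceil8k^2\ln(4N)\rceil.$$

**Lemma 3.** *Suppose $2N\le Ja^n\le4N$ and $d^2\ge2n\ln(8L)$. There are functions $f_{l,e}$ of degree at most $d$ on $[a]^n$, for $1\le l\le L$ and $1\le e\le J$, and a set $\Omega$ of $N$ pairs $(e,z)$, such that the matrix*
$$F_{l,(e,z)}=L^{-1/2}f_{l,e}(z),\qquad(e,z)\in\Omega,$$
*has entries $\pm L^{-1/2}$ and coherence at most $1/k$.*

*Proof.* Choose independent uniformly random functions $\chi_{l,e,j}:[a]\to\{0,1\}$, and put
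$$u_l(e,z)=\sum_{j=1}^n\chi_{l,e,j}(z_j).$$
For distinct pairs $(e,z)$ and $(e',z')$, the $L$ products $(-1)^{u_l(e,z)+u_l(e',z')}$ are independent uniform signs. By Hoeffding's inequality, their average exceeds $1/k$ in absolute value with probability at most $2(4N)^{-4}$. Thus all these averages are at most $1/k$ in absolute value, except with probability $(4N)^{-2}$.

Call $(e,z)$ *typical* if $|u_l(e,z)-n/2|\le d/2$ for every $l$. A given pair is atypical with probability at most $2Le^{-d^2/(2n)}\le1/4$. With probability at least $1/2$, at least half of the pairs are therefore typical. Fix an outcome with both properties, and let $\Omega$ consist of $N$ typical pairs.

Put $u_0=\lceil(n-d)/2\rceil$ and
$$p(u)=(-1)^{u_0}\sum_{i=0}^d(-2)^i\binom{u-u_0}{i}.$$
By the binomial theorem, $p(u)=(-1)^u$ for integers $u_0\le u\le u_0+d$. Define $f_{l,e}(z)=p(u_l(e,z))$. It has degree at most $d$, because $u_l(e,\cdot)$ is a sum of functions of one coordinate. On $\Omega$ it equals $(-1)^{u_l(e,z)}$. ∎

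**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $N,k,q,s\ge2$ be integers with $k\ge\log N$. Suppose that one of these conditions holds:*

*(a) $s\ge3$ and $\log N\ge C_0\,q^{2/(s-2)}\log q\,\log k$;*

*(b) for some integer $1\le b\le\log k$, we have $s\ge C_02^b\log k$ and $\log N\ge C_0\,b^{-1}\log(qs)\log k$.*

*Then there are matrices $\Phi\in\{0,1\}^{m\times N}$ and $W\in\mathbb R^{L\times m}$ such that:*

1. *$m\le N/q$, and each column of $\Phi$ has at most $s$ ones;*
2. *$W\Phi$ has entries $\pm L^{-1/2}$ and coherence at most $1/k$;*
3. *$W$ can be applied with $O(N/q)$ operations.*

*Proof.* Let $\ell=\lceil2\ln(8L)\rceil$, so that $\log k\le\ell=O(\log k)$. We take $n=\tau^2\ell$ and $d=\tau\ell$ for an integer $\tau\ge4$. Then $d^2=n\ell$, as Lemma 3 requires.

*The matrix $\Phi$ in case (a).* Set
$$r=\min\{s-2,\lceil\log q\rceil\},\quad\tau=\lceil128q^{1/r}\rceil,\quad\lambda=8q,\quad a=8qr,$$
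$$V=\lceil2N/(\lambda a^n)\rceil,\qquad J=\lambda V.$$
We have $n=O(q^{2/(s-2)}\log k)$ and $\log a=O(\log q)$. For large $C_0$, condition (a) therefore gives $N\ge2\lambda^2n(2a)^n$. Hence $V\ge4\lambda n2^n$ and $2N\le Ja^n\le4N$. Also $8\lambda(d/n)^r=64q\tau^{-r}\le1$.

Take the graph of Lemma 1, and apply Lemma 3 with its edges as the indices $e$. The rows of $\Phi$ are indexed by

- pairs $(v,z)$, where $v$ is a vertex and $z\in[a]^n$;
- triples $(e,i,z')$, where $e$ is an edge, $1\le i\le r$ and $z'\in[a]^{n-1}$.

Column $(e,z)\in\Omega$, with $e=uv$, has ones in rows $(u,z)$ and $(v,z)$. For each $i$, it also has a one in row $(e,i,z')$, where $z'$ is $z$ with coordinate $j(e,i)$ erased. This gives $r+2\le s$ ones, and
$$m=Ja^n(1/\lambda+r/a)=Ja^n/(4q)\le N/q.$$

*The matrix $\Phi$ in case (b).* Set $\tau=4$ and $r=n2^b$. Then $d=n/4$, $b\le n/4$ and $r\le s$. A random $b$-element subset of $\{1,\dots,n\}$ avoids a given set of size at most $d$ with probability at least $2^{-b}$. Since $2^n(1-2^{-b})^r<1$, there are $b$-element sets $I_1,\dots,I_r$ such that every set of size at most $d$ avoids one of them.

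Assign each basis function to a set $I_i$ that its support avoids. Every $f_e$ of degree at most $d$ then splits as
$$f_e=\sum_{i=1}^rt_{e,i},\qquad t_{e,i}\text{ ignoring the coordinates in }I_i. \tag{4}$$

Let $a=\max\{16,\lceil(4qrn)^{1/b}\rceil\}$ and $J=\lceil2N/a^n\rceil$. We have $\log a=O(b^{-1}\log(qs))$, so condition (b) gives $a^n\le N$. Hence Lemma 3 applies.

The rows of $\Phi$ are the triples $(e,i,z')$ with $z'\in[a]^{n-b}$. For each $i$, column $(e,z)\in\Omega$ has a one in the row where $z'$ is $z$ with the coordinates in $I_i$ erased. Thus
$$m=rJa^{n-b}\le N/(qn).$$

*The matrix $W$.* We define its transpose. Given $\xi\in\mathbb R^L$, form the functions
$$f_e=L^{-1/2}\sum_l\xi_lf_{l,e}$$
and split them by (3) or (4). Let $W^\top\xi$ list all values of the resulting functions $g_v$ and $t_{e,i}$, one for each row of $\Phi$. By construction,
$$(\Phi^\top W^\top\xi)_{(e,z)}=f_e(z)=(F^\top\xi)_{(e,z)}.$$
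So $W\Phi=F$, which proves the first two claims.

*The cost of $W$.* Computing and splitting the coefficients takes $O(LJ2^na^d)$ operations. In both cases $L\le2^n$, $a\ge16$, $d\le n/4$ and $q\le a^{n/4}$. Hence $L2^na^d\le a^n/q$, and this step costs $O(N/q)$.

It remains to evaluate the functions. In case (a), we have $d\le(n-1)/64$ and $V\ge n2^n$, so Lemma 2 does this in $O(m)$ operations. In case (b), direct evaluation costs $nm\le N/q$. Transposition now gives a circuit for $W$ with $O(N/q)$ operations. ∎

The matrix $\Phi$ and the circuit for $W$ occupy $O(sN)$ indices and constants. For constant $s$, this is the same order of storage as in [1].

### 3.2 Angle-Preserving Property for Arbitrary Data

We finish the projection with a small Gaussian matrix. Let
$$M=\lceil C_1\varepsilon^{-2}\log(1/\delta)\rceil,$$
where $C_1$ is a sufficiently large absolute constant. Let $G$ have $M$ rows of independent $\mathcal N(0,1/M)$ entries.

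**Lemma 4.** *If $B$ is an $(\varepsilon/10,\delta/10)$-JL map independent of $G$, then $GB$ is both an $(\varepsilon,\delta)$-JL map and an $(\varepsilon,\delta)$-binary embedding.*

*Proof.* The first claim follows from the usual $\chi^2$ tail bound.

For the second, put $\eta=\varepsilon/10$ and take an orthonormal basis $u,v$ of a plane containing $x,y$. With probability at least $1-3\delta/10$, the matrix $B$ preserves the squared norms of $u$, $v$ and $(u+v)/\sqrt2$ up to $\eta$. Its Gram matrix on the plane is then within $3\eta$ of the identity. So its condition number $\kappa$ on the plane is at most $1+4\eta$.

The induced map on directions has derivative between $1/\kappa$ and $\kappa$. Therefore the angle $\hat\theta$ between $Bx$ and $By$ satisfies $|\hat\theta-\theta|/\pi\le0.4\varepsilon$. Given $B$, the number of differing bits is binomial with parameters $M$ and $\hat\theta/\pi$ [2]. By Hoeffding's inequality, $|\mathcal H_M-\hat\theta/\pi|\le0.6\varepsilon$ except with probability $\delta/2$. ∎

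**Theorem 2.** *Let $k=\max\{M,\lceil\log N\rceil\}$, and suppose that condition (a) or (b) of Theorem 1 holds. With $D=GW$, the matrix $A=D\Phi R$ is an $(\varepsilon,\delta)$-binary embedding and an $(\varepsilon,\delta)$-JL map. It can be applied with*
$$s\cdot\mathrm{nnz}(x)+O(N/q)$$
*operations. In particular, if $M=N^{o(1)}$, then $3\,\mathrm{nnz}(x)+o(N)$ operations suffice.*

*Proof.* Fix a unit vector $x$ and condition on the permutation in $R$. Then $\|W\Phi Rx\|_2^2-1$ is a quadratic form in the signs, with zero diagonal. Its coefficients have sum of squares at most $k^{-2}$. By (2), it exceeds $\varepsilon/10$ in absolute value with probability at most $Ce^{-c\varepsilon k/10}\le\delta/10$. So Lemma 4 applies.

Each non-zero coordinate is added to, or subtracted from, at most $s$ bins. Applying $W$ costs $O(N/q)$. Applying $G$ costs $O(ML)=O(k^4)$, and either condition implies $k^4\le N/q$ when $C_0$ is large.

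For the last claim, use (a) with $s=3$ and $q=\lfloor(\log N/\log k)^{1/3}\rfloor$, which tends to infinity. ∎

Taking $s=3$ and $q=2$ gives cost $O(N)$ for $M\le N^c$. Contribution (ii) follows for large $N$ from (b), with
$$s=\lfloor k^\beta\rfloor,\qquad b=\lfloor(\beta/2)\log k\rfloor,\qquad q=\lfloor N^{\beta/(6C_0)}\rfloor.$$

When $\delta$ is only polynomially small, fewer than three ones are enough. For this we need a building block whose size may be very large but does not depend on $N$.

**Lemma 5.** *For all integers $q,k_0\ge2$, there are a matrix $\Phi_0\in\{0,1\}^{m_0\times qm_0}$ with two ones per column and a real matrix $W_0$ such that $W_0\Phi_0$ has coherence at most $1/k_0$.*

*Proof.* Take a finite $2q$-regular bipartite graph of girth greater than $k_0^2$. Such a graph exists by [24], after passing to the bipartite double cover. Let $E$ be its edge set. For $\omega\in\mathbb F_2^E$, let $\partial\omega$ be the vector of vertex degrees of $\omega$ modulo 2.

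The rows of $\Phi_0$ are the pairs $(v,\omega)$, with $v$ a vertex. For an edge $e=uv$ with $u$ on the left, column $(e,\omega)$ has ones in rows $(u,\omega)$ and $(v,\omega+1_e)$. There are $q$ times as many columns as rows.

Let $\sin^2\alpha=1/k_0$, and put $\phi_0=(\cos\alpha,\sin\alpha)$ and $\phi_1=(\cos\alpha,-\sin\alpha)$. Let $\mathbf e_\zeta$ be orthonormal vectors indexed by the binary vectors $\zeta$ on the vertex set. Define column $(v,\omega)$ of $W_0$ as
$$\pm\frac1{2\sin\alpha}\;\mathbf e_{1_v+\partial\omega}\otimes\bigotimes_{f\in E}\phi_{\omega_f},$$
with the plus sign for left vertices and the minus sign for right vertices.

The two rows used by column $(e,\omega)$ have the same first factor. Hence that column of $W_0\Phi_0$ is, up to sign,
$$\mathbf e_{1_u+\partial\omega}\otimes\bigotimes_{f\in E}\phi_{\omega_f}$$
with the factor at $e$ replaced by $(0,1)$. It is a unit vector.

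Consider distinct columns $(e,\omega)$ and $(e',\omega')$. If $e\ne e'$, the factors at $e$ and $e'$ bound their inner product by $\sin^2\alpha=1/k_0$. If $e=e'$, the inner product vanishes unless $\partial\omega=\partial\omega'$. In that case $\omega+\omega'$ contains a cycle, so it has at least $k_0^2$ edges other than $e$. The inner product is then at most $(1-2/k_0)^{k_0^2}\le1/k_0$ in absolute value. ∎

**Theorem 3.** *Fix $0<\varepsilon<1/4$ and $s\in\{1,2,3\}$, and let $\delta=\delta(N)$ lie in range R$s$. For large $N$, there is a matrix $A=D\Phi R$ with $M$ rows that is an $(\varepsilon,\delta)$-binary embedding and an $(\varepsilon,\delta)$-JL map. Here $\Phi$ is a zero-one matrix with $o(N)$ rows and at most $s$ ones per column. The matrix $A$ can be applied with $s\cdot\mathrm{nnz}(x)+o(N)$ operations.*

*Proof.* Range R3 is covered by Theorem 2. In the other two ranges, $\delta\ge N^{-\kappa}$ for a fixed integer $\kappa$.

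Put $k=\lceil\log^2N\rceil$. For $\sqrt N\le\nu\le N$, Theorem 1(a), with three ones per column and $q=2$, supplies a matrix $F_\nu$ with $\nu$ columns. It has $O(\log^5N)$ rows, coherence at most $1/k$ and cost $O(\nu)$. It suffices to construct a matrix $B$ for Lemma 4 with polylogarithmically many rows, since $G$ then costs $o(N)$.

*Range R1.* Let $m=\lceil\sqrt{N/\delta}\,\rceil$, so that $m=o(N)$ and $1/m=o(\delta)$. Let $\Phi$ add coordinate $j$ into bin $j\bmod m$, as in [1]. After the random permutation, two coordinates share a bin with probability at most $1/m$. For unit $x$, the variable $\|\Phi Rx\|_2^2$ therefore has mean 1 and variance at most $2/m$.

Set $B=F_mR'\Phi R$, with an independent signed permutation $R'$. By Chebyshev's inequality and (2), each of the two stages has relative error at most $\varepsilon/30$, except with probability $o(\delta)$. The cost is $\mathrm{nnz}(x)+O(m)$.

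*Range R2.* Put $h=2\kappa+3$ and $k_0=\lceil20h/\varepsilon\rceil$. For now, fix $q$. Take the matrices of Lemma 5, and let $w=qm_0$ and $\nu=\lceil N/w\rceil$. Let $\Phi$ consist of $N$ columns of $\Phi_0\otimes I_\nu$, and set
$$B=(W_0\otimes F_\nu)\Phi R.$$
After $\Phi$, we apply $F_\nu$ to $m_0$ vectors and then $W_0$ to polylogarithmically many vectors. The total cost is $2\,\mathrm{nnz}(x)+O(N/q)+o(N)$, with an absolute constant in the middle term.

The columns of $(W_0\Phi_0)\otimes F_\nu$ fall into blocks of size $w$, one for each column of $F_\nu$. Inner products are at most $1/k_0$ within a block and at most $1/k$ between blocks.

Call a coordinate of the unit vector $x$ *heavy* if its square exceeds $N^{-1/2}$. There are at most $\sqrt N$ heavy coordinates. The probability that the permutation places $h$ of them in one block is at most
$$Nw^hN^{-h/2}=o(\delta).$$
Condition on a permutation for which this does not happen.

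Expand $\|Bx\|_2^2-1$ as a quadratic form in the signs. By Cauchy–Schwarz, the terms involving two heavy coordinates in the same block total at most $h/k_0\le\varepsilon/20$ in absolute value. The other coefficients have sum of squares at most
$$k^{-2}+2wN^{-1/2}\le2k^{-2}$$
for large $N$. By (2), they contribute more than $\varepsilon/20$ with probability $o(\delta)$.

Thus $B$ satisfies Lemma 4 for every fixed $q$ and all sufficiently large $N$. Letting $q$ grow slowly enough with $N$ proves the claim. ∎

## 4. Lower Bounds on Computation Cost

We now show that Theorem 3 cannot be improved by any linear circuit. A reliable embedding rarely annihilates a sparse vector, whereas a circuit that is too small must do so.

**Lemma 6.** *Let $A$ be an $(\varepsilon,\delta)$-binary embedding or an $(\varepsilon,\delta)$-JL map, with $\varepsilon<1/4$. Any fixed $K$ columns of $A$ are linearly dependent with probability at most $49^K\delta$.*

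*Proof.* Call a pair of unit vectors *near* if $\theta\le\pi/4$ and *far* if $\theta\ge3\pi/4$. From $(Ax,Ay)$ one can classify any fixed near or far pair with error probability at most $\delta$. For a binary embedding, test whether $\mathcal H_M<1/2$. For a JL map, test whether $\|Ax-Ay\|_2^2<2$.

Draw $x,y$ independently and uniformly from the unit sphere on the given $K$ coordinates. Suppose $Av=0$ for some $v$ on this sphere. The cap of angular radius $\pi/8$ around $v$ has measure at least $7^{-K}$, because $7^K$ such caps cover the sphere.

For $x,y$ in this cap, let $y'=y-2\langle y,v\rangle v$. The pair $(x,y)$ is near, the pair $(x,y')$ is far, and $Ay=Ay'$. So the test fails on one of them. Reflection preserves measure, so for this $A$ the test fails with probability at least $49^{-K}$. Averaging over $A$ proves the claim. ∎

**Lemma 7.** *Let $0<\gamma\le1$ and $N\ge2$. Suppose a matrix has $m\le N$ rows, more than $(1+\gamma)m$ columns, and at most two non-zeros per column. Then some set of at most $10\gamma^{-1}\log N$ columns is linearly dependent.*

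*Proof.* We may assume that no column is zero. Regard rows as vertices and columns as edges or loops. Let $B_j$ be the ball of radius $j$ around some vertex. Take the least $j$ with $|B_{j+1}|\le(1+\gamma)|B_j|$. Then $j\le\gamma^{-1}\log N$.

The edges meeting $B_j$ lie within $B_{j+1}$ and include a breadth-first spanning tree of it. Suppose they include two further edges. These two edges, together with the tree paths from their ends to the root, form a subgraph with more edges than vertices. Its at most $4j+6$ columns are dependent, as required.

Otherwise, at most $|B_{j+1}|\le(1+\gamma)|B_j|$ edges meet $B_j$. Delete them together with $B_j$, and repeat. If the first case never occurred, there would be at most $(1+\gamma)m$ edges in total. ∎

**Lemma 8.** *Let $A\in\mathbb R^{M\times N}$, with $M<N$, have no zero column and a circuit with $T$ gates.*

1. *We have $T\ge N-M$.*
2. *If the columns lie on $N'$ distinct lines through the origin, then $T\ge N+N'-2M$.*
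3. *If $0<\gamma\le1$ and every set of at most $30\gamma^{-1}\log N$ columns is independent, then $T\ge(3-\gamma)(N-M)$.*

*Proof.* The transposed circuit has at most $T+M-N$ gates, which proves the first claim. Including its inputs, it has at most $T+2M-N$ nodes. Each column of $A$, viewed as a linear form, is a non-zero multiple of the form computed at some node. This proves the second claim.

For the third, mark one such node for each column. The $N$ marked nodes are distinct. The number of unmarked nodes is therefore $m'\le T+2M-2N$.

At least $N-M$ marked nodes are gates. The defining equation of such a gate involves at most two unmarked nodes. Form the matrix of their coefficients, with one row per unmarked node and one column per marked gate.

Suppose $N-M>(1+\gamma)m'$. By Lemma 7, some non-trivial combination of at most $10\gamma^{-1}\log N$ equations cancels all unmarked nodes. The latest gate in this combination keeps a non-zero coefficient. We obtain a dependency among at most $30\gamma^{-1}\log N$ columns of $A$, a contradiction.

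Thus $m'\ge(1-\gamma)(N-M)$, and $T\ge m'+2(N-M)$ gives the claim. ∎

**Theorem 4.** *Fix $0<\varepsilon<1/4$, $0<\gamma<1$ and $s\in\{1,2,3\}$, and let $\delta=\delta(N)$ lie in range R$s$. Let $A$ be an $(\varepsilon,\delta)$-binary embedding or an $(\varepsilon,\delta)$-JL map with $o(N)$ rows. With probability $1-o(1)$, every linear circuit for $A$ has at least $(s-\gamma)N$ gates.*

*Proof.* In R1, Lemma 6 bounds the expected number of zero columns by $49\delta N=o(N)$. With probability $1-o(1)$, there are at most $\gamma N/2$ of them. Delete them and apply Lemma 8(1).

In R2, the expected number of dependent pairs of columns is $O(\delta N^2)=o(N)$. With probability $1-o(1)$, there are at most $\gamma N/2$ such pairs. Then no column is zero, and the columns lie on at least $(1-\gamma/2)N$ distinct lines. Apply Lemma 8(2).

In R3, let $K=\lceil60\gamma^{-1}\log N\rceil$. Some $K$ columns are dependent with probability at most $(49N)^K\delta=o(1)$. Apply Lemma 8(3) with $\gamma/2$. ∎

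Theorems 3 and 4 prove Table 1. The same arguments settle the cost of the RIP. Recall that $A$ has the RIP of order $K$ with constant $\varepsilon$ if $|\|Ax\|_2^2-1|\le\varepsilon$ for all $K$-sparse unit vectors simultaneously.

**Corollary 1.** *Fix $0<\varepsilon<1/4$, and suppose $K/\log N\to\infty$ and $K=N^{o(1)}$. Among matrices with $o(N)$ rows and the RIP of order $K$ with constant $\varepsilon$, the least cost of a linear circuit is $(3+o(1))N$. It is attained with $O(\varepsilon^{-2}K\log N)$ rows.*

*Proof.* Any $K$ columns of such a matrix are independent, so Lemma 8(3) gives the lower bound.

For the upper bound, use the net argument of [25]. Take a $1/4$-net of at most $9^K$ points in the unit sphere of each $K$-dimensional coordinate subspace. Apply Theorem 2 with error $\varepsilon/2$ and $\delta=(9N)^{-K}/2$. Some realization is accurate on all net points, and hence has the required RIP. ∎

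## 5. Conclusions and Future Works

Downsampling first, as proposed in [1], requires no assumption on the data once the second stage is designed to undo collisions. Three ones per column give the Gaussian guarantee for all $M=N^{o(1)}$. For fixed accuracy and $o(N)$ outputs, one, two or three additions per coordinate are necessary and sufficient in the respective ranges of Table 1.

The results are asymptotic, and the constants in Theorem 1 and Lemma 5 are large. The fixed matrices are obtained by the probabilistic method. The second stage is not circulant, and it relies on cancellation between large coefficients. We have counted exact arithmetic operations and have not analyzed rounding errors.

Three questions remain open in this work. First, between ranges R2 and R3, our arguments place the leading constant between 2 and 3 without determining it. Second, we do not know whether constant column sparsity permits $N^{1-c}$ bins in range R3. Third, our construction needs $M\le N^c$, so it does not decide whether $O(N+M\log M)$ operations suffice for a linear projection when $M$ is close to $N$.
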